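# The Price of Nonadaptivity in Learning from Linear Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many linear queries adaptivity can save when a target from a symmetric convex class is learned deterministically, with a worst-case guarantee. By a classical theorem, $n$ nonadaptive queries match $n$ adaptive ones if the error may grow by the Jung ratio of the norm, which is $\sqrt2$ in Hilbert space and never exceeds $2$. The theorem gives no guarantee for a smaller factor. We settle this remaining case for every fixed factor greater than $1$.

When the error is measured in $\ell_p$, $1\le p<\infty$, the number of nonadaptive queries that is always sufficient and sometimes necessary is $(\Theta(n))^n$. In every fixed finite-dimensional normed space it is $\Theta(2^n)$. In Euclidean space of growing dimension $d$, its logarithm has order $\min\{n+d,\,n\log n\}$. We also treat learners that work in batches.

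The proofs build on an idea of Filmus, Moran and Nesterova: adaptivity is useful for locating and removing the small sets that witness a large Chebyshev radius. Our main new tools are a deterministic search that finds a dominant coordinate among $(cn)^n$ candidates with $n$ queries, and a Helly-type argument that removes a convex family of witnesses without adaptivity.

## 1 Introduction

This paper is about the following question:

> *How many linear queries can a learner save by choosing them adaptively?*

We ask it in the standard model of optimal recovery. A *linear problem* consists of a symmetric convex class $F$ in a real vector space, a set $\Lambda$ of permitted linear functionals, and a linear map $S$ into a normed space $Y$. An adversary picks $f\in F$, and then:

1. The learner asks up to $n$ queries $\lambda\in\Lambda$ and receives the values $\lambda(f)$.
2. The learner outputs $\hat y\in Y$ and suffers the error $\|\hat y-Sf\|$.

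Learners are deterministic and are judged by their worst error over $F$. An *adaptive* learner sees each answer before choosing the next query. A *nonadaptive* learner fixes all queries in advance.

The model covers compressed sensing over the $\ell_1$ ball, and regression from chosen labels over norm balls or Lipschitz classes. It also covers bounded adversarial noise, which can be made part of $f$.

Comparing the two kinds of learner is known as the *adaption problem* (Novak, 1996). The classical result goes back to Bakhvalov (1971), Gal and Micchelli (1980), and Traub and Woźniakowski (1980). It says that, at equal budgets, adaptivity reduces the error by at most the *Jung ratio*
$$J(Y):=\sup_A\frac{2\operatorname{rad}(A)}{\operatorname{diam}(A)}\in[1,2].$$
Here $A$ ranges over bounded subsets of $Y$ with at least two points, and $\operatorname{rad}(A)=\inf_{c\in Y}\sup_{y\in A}\|y-c\|$ is the Chebyshev radius.

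This is often summarized by saying that adaptivity does not help for linear problems. Query complexity, however, compares budgets at nearly equal error. A learner who must stay within ten percent of the adaptive Euclidean error gets nothing from the classical result.

> **Main Question.** In the worst case over linear problems, how many nonadaptive queries are needed to come within a factor $\rho$ of the error of $n$ adaptive queries?

When the queries are labels, this asks for the largest possible gap in label complexity between active learning and the best fixed design.

## 2 Main results

Let $N_Y(n,\rho)$ be the answer to the Main Question for errors measured in $Y$; Section 4 has the formal definition. The classical result gives $N_Y(n,\rho)=n$ for $\rho\ge J(Y)$, so the range of interest is $\rho<J(Y)$. The relevant Jung ratios are known (Jung, 1901; Ball, 1987; Pichugov, 1988):
$$J(\ell_2^d)=\sqrt{\tfrac{2d}{d+1}},\qquad J(\ell_p)=J_p:=\max\{2^{1/p},2^{1-1/p}\}\quad(1\le p<\infty).$$

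Our first theorem shows that the price jumps from linear to factorial as soon as $\rho$ drops below this threshold.

> **Main Theorem 1 (Factorial price).** Let $1\le p<\infty$ and $1<\rho<J_p$. There are $c,C>0$, depending only on $p$ and $\rho$, such that for all $n\ge1$,
> $$(cn)^n\le N_{\ell_p}(n,\rho)\le (Cn)^n .$$

The upper bound holds in every normed space. The lower bound already occurs in ordinary regression on a finite domain. For large $n$ there is a symmetric convex class whose members can be learned to some $\ell_p$ error $r$ from $n$ adaptively chosen labels, although $(cn)^n$ nonadaptive linear measurements *of any kind* cannot achieve error $\rho r$.

That class has high-dimensional outputs. In fixed dimension the price is smaller, and we determine it up to a constant factor.

> **Main Theorem 2 (Exponential price in fixed dimension).** For every finite-dimensional normed space $Y$ and every $1<\rho<J(Y)$,
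> $$N_Y(n,\rho)=\Theta_{Y,\rho}(2^n).$$

Thus adaptivity saves nothing when one real quantity is estimated, but it can give exponential savings when two are estimated under Euclidean loss. The base of the exponent depends on neither the norm nor $\rho$.

The third theorem describes the passage between the two regimes.

> **Main Theorem 3 (Dependence on the dimension).** Let $1<\rho<\sqrt2$. For all $n\ge n_0(\rho)$ and all $d$ with $J(\ell_2^d)>\rho$,
> $$\log N_{\ell_2^d}(n,\rho)=\Theta_\rho\bigl(\min\{n+d,\ n\log n\}\bigr).$$

**Batched learners.** Suppose the adaptive learner must submit its $n$ queries in $m$ batches, where $2\le m\le n$. In the setting of Main Theorem 1, the price becomes $m^{\Theta(n)}$. So two batches already give exponential savings, while savings of order $n^{\Omega(n)}$ require $n^{\Omega(1)}$ batches.

**Comparison with prior work.** The closest results are those of Kon and Novak (1989, 1990), who constructed linear problems on which adaptivity slightly reduces the error. In our notation, they showed that $N_Y(n,\rho)>n$ is possible with $\rho>1$. Recent accounts of the deterministic symmetric case rest on the factor-two bound and these examples (Krieg, Novak and Ullrich, 2024, Section 6.1; 2026, Remark 1.2; Krieg and Ullrich, 2026, Proposition 9.3). For fixed $1<\rho<J(Y)$, we know of no published superlinear lower bound on $N_Y(n,\rho)$ and no published finite upper bound.

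Large gains from adaptivity are known for nonsymmetric classes (see Krieg, Novak and Ullrich, 2024) and for randomized learners (Heinrich, 2024; Kunsch, Novak and Wnuk, 2024). Our results keep both symmetry and determinism. They are consistent with the classical theorem, because the hard problem depends on $n$ and its two errors differ by a bounded factor.

Our approach comes from Filmus, Moran and Nesterova (2026), who study one particular linear problem: reconstructing a point of $\mathbb R^d$ from noisy inner products. Their learner first localizes the finite sets that witness a large radius, using a robust Jung theorem, and then removes them with a few targeted queries. We borrow the notion of a witness and this two-phase plan. The robust Jung theorem itself is not used, and Theorem 4 below takes over its role. Their question about the nonadaptive convergence rate of that game concerns the limit $\rho\to1$ and is not addressed here.

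**Organization.** Section 3 explains the ideas, Section 4 sets up the model, and Section 5 proves the main theorems. Batched learners are treated in Section 6, and Section 7 lists open directions. Appendices A–C prove the technical tools.

## 3 Technical Overview

This section is informal, except for the statement of Theorem 4.

**Feasible regions and witnesses.** The *feasible region* $\Phi$ consists of all $f\in F$ that agree with the answers received. The best possible output has error $\operatorname{rad}(S\Phi)$. Adaptivity cannot improve the worst-case diameter of $S\Phi$, so any gain must come from changing its shape.

Normalize the diameter to be at most $2$. A *witness* is a finite subset of $S\Phi$ whose radius is noticeably larger than $1$, such as the vertex set of a regular simplex of edge length $2$. An adaptive learner needs to remove only the witnesses that are present after its first answers. A nonadaptive learner must remove all witnesses that could be present.

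### 3.1 Factorial price: Main Theorem 1

*Upper bound.* We round the answers given to the adaptive learner, so that its decision tree becomes finite. The rounded answers must still come from a member of $F$. We therefore shrink $f$ by a factor $1-\eta$, and use the room this creates to pay for $n$ perturbations of size $\eta/n$. Each node then has $O(n/\eta)$ children.

*Lower bound.* We place $M$ witnesses in mutually orthogonal blocks, and attach the address $e_j\in\mathbb R^M$ to the $j$th witness. Convexity forces the class to contain signed mixtures of these points, with mixed addresses $a\in\mathbb R^M$. However, the average of two points from different blocks has norm at most $1$. A mixture is therefore harmful only if one block carries more than half of the address.

For $\gamma\in(0,1)$, call a coordinate $j$ of a nonzero vector $a$ *$\gamma$-dominant* if
$$|a_j|-\sum_{i\ne j}|a_i|\ge\gamma\|a\|_1,\qquad\text{that is,}\qquad |a_j|\ge\tfrac{1+\gamma}{2}\|a\|_1 .$$
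A procedure *localizes in $\mathbb R^M$* if, for every $a\in\mathbb R^M$, it asks linear queries about $a$ and returns an index, which is the $\gamma$-dominant coordinate whenever there is one.

**Theorem 4 (Localization Theorem).** *For every $\gamma\in(0,1)$ there is $c_0>0$ such that a deterministic procedure with $n$ queries localizes in $\mathbb R^M$*

1. *adaptively, whenever $M\le(c_0n)^n$;*
2. *in $m$ batches, whenever $1\le m\le n$ and $M\le(m+1)^{c_0n}$.*

Binary search handles only about $2^n$ candidates. To do better, give each candidate a label in $[0,1]^n$, and let the $t$th query be the $a$-weighted sum of the $t$th label coordinates. The other candidates corrupt the answers. But a candidate that corrupts them substantially becomes inconsistent with them and is discarded. As a result the *sum* of the errors is bounded, and the label is confined to a region resembling an $\ell_1$ ball, of volume $C^n/n!$.

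### 3.2 Fixed dimension: Main Theorem 2

*Upper bound.* Up to translation and a small error, a fixed space contains boundedly many witness shapes. The tuples in $F$ that realize one shape form a convex set. For such a set, Helly's theorem on the line shows that only *two* answers to each query need to be anticipated. This gives $2^n-1$ queries per shape.

*Lower bound.* We use one witness and about $2^n$ ways to read it. The adversary may disable any small fraction of them, and in particular all those chosen by a nonadaptive learner. An adaptive learner finds a good enough one by halving.

### 3.3 Dependence on the dimension: Main Theorem 3

Euclidean witnesses can be taken to have a size independent of $d$, so there are $e^{O(d)}$ shapes. In the other direction, $\mathbb R^d$ holds $e^{\Omega(d)}$ nearly orthogonal witnesses, and the construction of Section 3.1 can use them as its blocks.

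## 4 Model and Definitions

**Definition 5 (Linear problem).** A linear problem with target $Y\neq\{0\}$ is a triple $\mathcal P=(F,S,\Lambda)$. Here $F=-F$ is a nonempty convex subset of a real vector space $X$, the map $S:X\to Y$ is linear, and $\Lambda$ is a set of linear functionals on $X$.

The error of a learner is $\sup_{f\in F}\|\hat y(f)-Sf\|$. We write $\mathrm{OPT}^{\rm ad}(\mathcal P,n)$ and $\mathrm{OPT}^{\rm non}(\mathcal P,n)$ for the infimum of the error over adaptive and nonadaptive learners with at most $n$ queries.

**Definition 6 (Price of nonadaptivity).** $N_Y(n,\rho)$ is the least $N$ such that
$$\mathrm{OPT}^{\rm non}(\mathcal P,N)\le\rho\,\mathrm{OPT}^{\rm ad}(\mathcal P,n)$$
for every linear problem $\mathcal P$ with target $Y$.

The next two lemmas are standard.

**Lemma 7 (Error via feasible regions).** *For a fixed query strategy, the infimum of the error over all output rules is $\sup_\Phi\operatorname{rad}(S\Phi)$, where $\Phi$ ranges over the nonempty feasible regions.*

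*Proof.* The output is constant on each feasible region, and can be chosen separately for each one. ∎

**Lemma 8 (Diameter bound).** *Suppose an adaptive learner has error at most $r$, and let $Q_0$ be the set of its queries on $f=0$. If $f,g\in F$ agree on $Q_0$, then $\|Sf-Sg\|\le2r$.*

*Proof.* The points $\pm(f-g)/2$ lie in $F$ and produce the all-zero transcript. Their images are within $r$ of the same output. ∎

These lemmas give $N_Y(n,\rho)\le n$ for $\rho\ge J(Y)$. Also, $N_Y(n,\rho)\ge n$ for every $\rho$. To see this, take $F=[-1,1]^n$, coordinate queries, and $Sf=(\sum_i f_i)y$ with $y\ne0$. Then $n$ queries give error zero and fewer do not.

We will often use that moving each point of a set by at most $\zeta$ changes its radius by at most $\zeta$.

## 5 Proofs

### 5.1 Discretizing an Adaptive Learner

A learner works *in $m$ batches* if it submits at most $m$ lists of queries, each depending only on the answers to earlier lists. An adaptive learner with $n$ queries works in $n$ batches.

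**Lemma 9 (Discretization).** *Suppose a learner has error at most $r$ and asks at most $n$ queries in $m$ batches. Let $\sigma>1$ and $\eta=1-1/\sigma$. Then some adaptive learner with at most $n$ queries has error at most $\sigma r$ and takes all its queries from a fixed set $\Lambda_0\subseteq\Lambda$ with*
$$|\Lambda_0|\le n(1+4m/\eta)^n .$$

*Proof.* **The tree.** Let $\tau$ be an unfinished transcript of the given learner with nonempty feasible region $\Phi_\tau$. Let $E_\tau$ be the common kernel of the queries in $\tau$, and let $\lambda_\tau:X\to\mathbb R^s$ be the next batch. Put
$$I_\tau=\lambda_\tau(\Phi_\tau),\qquad U_\tau=\lambda_\tau(F\cap E_\tau).$$
If $f,g\in\Phi_\tau$, then $(f-g)/2\in F\cap E_\tau$. Hence $I_\tau-I_\tau\subseteq2U_\tau$.

The gauge of the symmetric convex set $U_\tau$ is a seminorm on its span. By Lemma 17, there is $G_\tau\subseteq I_\tau$ with $|G_\tau|\le(1+4m/\eta)^s$ such that every $y\in I_\tau$ has some $y'\in G_\tau$ with $y'-y\in\frac\eta mU_\tau$.

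Starting from the empty transcript, keep only the answers in $G_\tau$ at each node $\tau$. Every transcript obtained is feasible, so every path contains at most $n$ queries. By induction on the remaining budget, the tree has at most $(1+4m/\eta)^n$ leaves. Let $\Lambda_0$ be the set of all queries in the tree.

**The learner.** On input $f\in F$, the new learner walks down this tree. At a node $\tau$ of depth $t$, it knows points $z_1,\dots,z_t\in F$ such that
$$g_t:=(1-\eta)f+\tfrac\eta m(z_1+\dots+z_t)\in\Phi_\tau .$$
This holds at the root.

At $\tau$, the learner asks for $\lambda_\tau(f)$ and computes $y=\lambda_\tau(g_t)\in I_\tau$. It chooses $y'\in G_\tau$ and $z_{t+1}\in F\cap E_\tau$ with $y'-y=\frac\eta m\lambda_\tau(z_{t+1})$, and moves to the child $y'$.

Since $t+1\le m$, the point $g_{t+1}$ is a convex combination of $f,z_1,\dots,z_{t+1},0$, so it lies in $F$. It agrees with $g_t$ on all earlier queries, and $\lambda_\tau(g_{t+1})=y'$. So the invariant is preserved.

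At a leaf of depth $t$, the output $\hat y$ of the original learner satisfies $\|\hat y-Sg_t\|\le r$. The new learner outputs
$$\frac{1}{1-\eta}\Bigl(\hat y-\frac\eta m\sum_{i\le t}Sz_i\Bigr),$$
which is within $r/(1-\eta)=\sigma r$ of $Sf$. ∎

### 5.2 Proof of Main Theorem 1

**Main Theorem 1 restatement.** *For $1\le p<\infty$ and $1<\rho<J_p$, we have $(cn)^n\le N_{\ell_p}(n,\rho)\le(Cn)^n$.*

#### 5.2.1 Upper bound in Main Theorem 1

Take any $r>\mathrm{OPT}^{\rm ad}(\mathcal P,n)$ and apply Lemma 9 with $m=n$ and $\sigma=\rho$. A nonadaptive learner can ask all of $\Lambda_0$ and then run the discretized learner. Letting $r$ decrease to the optimum gives, for every $Y$ and every $\rho>1$,
$$N_Y(n,\rho)\le n\Bigl(1+\frac{4\rho n}{\rho-1}\Bigr)^n\le\Bigl(\frac{10\rho n}{\rho-1}\Bigr)^n. \tag{1}$$

#### 5.2.2 Lower bound in Main Theorem 1

Fix integers $M,k\ge2$ and a number $\nu\ge0$. Write the elements of $X=\mathbb R^M\times\mathbb R^{M\times k}$ as $(a,x)$, and call $a$ the *address*. Given vectors $v_{jl}\in Y$ for $j\in[M]$ and $l\in[k]$, put $Vx=\sum_{j,l}x_{jl}v_{jl}$ and
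$$F_\nu=\operatorname{conv}\Bigl(\{\pm(e_j,e_{jl})\}_{j,l}\ \cup\ \{(0,x):\|x\|_2\le\nu\}\Bigr),\qquad S(a,x)=Vx. \tag{2}$$
The $j$th *block* consists of $v_{j1},\dots,v_{jk}$. We assume:

- **(V1)** $\|v_{jl}\pm v_{j'l'}\|\le2$ whenever $(j,l)\ne(j',l')$.
- **(V2)** $\|Vx\|\le1$ whenever $\|x\|_2\le\nu$.

**Lemma 10 (One block suffices).** *Let $(a,x)\in F_\nu$. Let $j^*$ be the $\gamma$-dominant coordinate of $a$ if there is one, and any index otherwise. Then*
$$\Bigl\|Vx-\sum_lx_{j^*l}v_{j^*l}\Bigr\|\le1+\gamma .$$

*Proof.* Write
$$(a,x)=\sum_j\bigl[p_j(e_j,\pi_j^+)-q_j(e_j,\pi_j^-)\bigr]+t(0,u).$$
Here the weights $p_j,q_j,t\ge0$ sum to $1$, each $\pi_j^\pm$ is a convex combination of $e_{j1},\dots,e_{jk}$, and $\|u\|_2\le\nu$. Thus $a_j=p_j-q_j$.

Put $s_j^\pm=V\pi_j^\pm$. Let $s_j=s_j^+$ if $a_j\ge0$, and $s_j=s_j^-$ otherwise. Let $u'$ be $u$ with its $j^*$th row set to zero. The vector to be bounded equals
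$$\sum_{j\ne j^*}a_js_j+\sum_{j\ne j^*}\min\{p_j,q_j\}(s_j^+-s_j^-)+tVu'.$$
By (V1) and (V2), the last two terms have total norm at most
$$\sum_j2\min\{p_j,q_j\}+t=1-\|a\|_1 .$$

For the first term, let $a'$ be $a$ with coordinate $j^*$ set to zero. By the choice of $j^*$, we have $\|a'\|_\infty\le\frac{1+\gamma}2\|a\|_1$. Hence $a'\in\frac{1+\gamma}2\|a\|_1\cdot H$, where
$$H=\{w:\|w\|_\infty\le1,\ \|w\|_1\le2\}=\operatorname{conv}\{\pm e_i\pm e_j:i\ne j\}.$$
The two descriptions of $H$ agree because both support functions equal the sum of the two largest absolute coordinates.

By (V1) and convexity, $\|s_i\pm s_j\|\le2$ for $i\ne j$. So the first term has norm at most $(1+\gamma)\|a\|_1$. The total is at most $1+\gamma\|a\|_1\le1+\gamma$. ∎

Appendix B supplies suitable vectors.

**Lemma 11 (Extremal systems).** *Let $1\le p<\infty$ and $R<J_p$. There is $k\ge2$ such that, for every $M$, some finitely supported vectors $v_{jl}\in\ell_p$ satisfy (V1), satisfy (V2) with $\nu=\frac12$, and form blocks of radius at least $R$.*

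*Proof of the lower bound.* Choose $R<J_p$ and $\gamma,\theta\in(0,1)$ such that
$$\frac{R-2\theta}{1+2\theta}>\rho(1+\gamma). \tag{3}$$
Take $k$ and the vectors from Lemma 11. Let $\mathcal P_M$ be the problem (2) with $\nu=\frac12$, in which *all* linear functionals are permitted.

**Adaptive learners.** Let $n$ be large and $M=\lfloor(c_0(n-k))^{n-k}\rfloor$. The learner spends $n-k$ queries running Theorem 4 on the address, and obtains an index $j^*$. It then reads $x_{j^*1},\dots,x_{j^*k}$ and outputs $\sum_lx_{j^*l}v_{j^*l}$. By Lemma 10, its error is at most $1+\gamma$.

**Nonadaptive learners.** Consider any $N\le\theta^2M$ queries
$$\lambda_i(a,x)=\langle\alpha_i,a\rangle+\langle\xi_i,x\rangle ,$$
and let $P$ be the orthogonal projection onto the span of the $\xi_i$. We have $\sum_{j,l}\|Pe_{jl}\|_2^2=\operatorname{rank}P\le\theta^2M$. So some $j$ satisfies $\|Pe_{jl}\|_2\le\theta$ for all $l$.

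For this $j$, the points
$$f_l=\frac{(e_j,\ e_{jl}-Pe_{jl})}{1+2\theta}=\frac1{1+2\theta}(e_j,e_{jl})+\frac{2\theta}{1+2\theta}\Bigl(0,-\frac{Pe_{jl}}{2\theta}\Bigr),\qquad l\in[k],$$
belong to $F_{1/2}$. They have the same address, and their second components are orthogonal to every $\xi_i$. So they lie in one feasible region.

By (V2), $\|VPe_{jl}\|\le2\theta$. Lemma 7 now gives
$$\mathrm{OPT}^{\rm non}(\mathcal P_M,N)\ge\frac{R-2\theta}{1+2\theta}\qquad\text{for all }N\le\theta^2M. \tag{4}$$

By (3), $N_{\ell_p}(n,\rho)>\theta^2M$. Since $k$ and $\theta$ do not depend on $n$, this is at least $(cn)^n$ for some $c>0$ and all large $n$. Decreasing $c$ covers the remaining $n$. ∎

**Remark (Regression from labels).** The same gap occurs when $S$ is the identity and the adaptive learner only reads coordinates. Since (3) is strict, Lemma 9 with $\sigma$ close to $1$ lets us take the adaptive queries from a finite set $\Lambda_0$. For small $t>0$, consider the class of vectors
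$$\bigl(Sf,\ (t\lambda(f))_{\lambda\in\Lambda_0}\bigr),\qquad f\in F_{1/2}.$$
This is a compact symmetric convex subset of a finite-dimensional $\ell_p$ space.

Each adaptive query is now a single coordinate. Padding the old output with zeros increases its error by $O(t)$. Every linear measurement of the new vector is a linear functional of $f$, so (4) remains valid.

### 5.3 Proof of Main Theorem 2

**Main Theorem 2 restatement.** *If $\dim Y=d<\infty$ and $1<\rho<J(Y)$, there are $c,C>0$ such that $c2^n\le N_Y(n,\rho)\le C2^n$ for all $n\ge1$.*

#### 5.3.1 Upper bound in Main Theorem 2

A tuple $(f_1,\dots,f_k)$ *survives* a set $Q$ of queries if each $\lambda\in Q$ takes the same value on all its entries. An adaptive strategy *separates* the tuple if its entries do not all produce the same transcript.

**Lemma 12 (Witness elimination).** *Let $\mathcal C\subseteq F^k$ be convex and let $\Lambda_0$ be finite. Suppose an adaptive strategy with at most $n$ queries from $\Lambda_0$ separates every tuple in $\mathcal C$. Then there is $Q\subseteq\Lambda_0$ with $|Q|\le2^n-1$ that no tuple in $\mathcal C$ survives.*

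*Proof.* We use induction on $n$. If the strategy asks nothing, then $\mathcal C$ is empty and $Q=\emptyset$ works.

Otherwise, let $\lambda$ be its first query. For each $Q\subseteq\Lambda_0$ with $|Q|\le2^{n-1}-1$, put
$$I_Q=\bigl\{\lambda(f_1):(f_1,\dots,f_k)\in\mathcal C\text{ survives }Q\cup\{\lambda\}\bigr\}.$$
This is a linear image of a convex set, so it is an interval, possibly empty.

Fix $y\in\mathbb R$. The tuples of $\mathcal C$ on which $\lambda$ is constantly $y$ form a convex set. The remaining $n-1$ queries of the strategy separate all of them. By induction, $y\notin I_Q$ for some $Q$.

Thus the finitely many intervals $I_Q$ have no common point. By Helly's theorem on the line, $I_{Q'}\cap I_{Q''}=\emptyset$ for some $Q'$ and $Q''$. No tuple survives $Q'\cup Q''\cup\{\lambda\}$, and this set has at most $2^n-1$ elements. ∎

**Proposition 13.** *Let $\dim Y=d$, $\sigma>1$ and $\zeta=(\sigma^2-\sigma)/2$. Suppose every bounded subset of $Y$ with radius greater than $\sigma^3$ has a subset of at most $k$ points with radius greater than $\sigma^2$. Then*
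$$N_Y(n,\sigma^3)\le n+2^n(1+4/\zeta)^{dk}.$$

*Proof.* Take an adaptive learner with $n$ queries and error at most $r>0$. After rescaling $S$, we may assume $r=1$. It suffices to achieve error $\sigma^3$ nonadaptively.

Let $Q_0$ be as in Lemma 8. Lemma 9 gives a learner $\mathcal A$ with $n$ queries, error at most $\sigma$, and finitely many possible queries. By Lemma 17, the ball of radius $2$ about the origin of $Y$ has a $\zeta$-net $G$ with $|G|\le(1+4/\zeta)^d$.

For each $w\in G^k$ with $\operatorname{rad}\{w_1,\dots,w_k\}>\sigma+\zeta$, define the convex set
$$\mathcal C_w=\bigl\{(f_1,\dots,f_k)\in F^k:\|Sf_i-Sf_1-w_i\|\le\zeta\text{ for all }i\bigr\}.$$
The image under $S$ of any tuple in $\mathcal C_w$ has radius greater than $\sigma$, so $\mathcal A$ separates the tuple. Lemma 12 gives a set $Q_w$ of fewer than $2^n$ queries that no tuple in $\mathcal C_w$ survives.

Ask $Q_0$ and all the sets $Q_w$. Suppose some feasible region $\Phi$ has $\operatorname{rad}(S\Phi)>\sigma^3$. By Lemma 8, $S\Phi$ has diameter at most $2$. By hypothesis, $\Phi$ contains points $f_1,\dots,f_k$, with repetitions allowed, whose images have radius greater than $\sigma^2=\sigma+2\zeta$.

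Round each $Sf_i-Sf_1$ to a point $w_i\in G$. Then $w$ has radius greater than $\sigma+\zeta$, and $(f_1,\dots,f_k)\in\mathcal C_w$. This tuple survives $Q_w$, a contradiction. Lemma 7 completes the proof. ∎

By Lemma 18(a), the hypothesis holds with $k=d+1$. Taking $\sigma=\rho^{1/3}$ proves the upper bound.

#### 5.3.2 Lower bound in Main Theorem 2

Since $\rho<J(Y)$, Lemma 18(a) gives a finite set $W\subset Y$ with $\operatorname{diam}(W)\le2$ and $\operatorname{rad}(W)>\rho$. Translate it so that $0\in W$, and choose $\gamma>0$ with $\rho(1+2\gamma)<\operatorname{rad}(W)$.

Let $h=n-d-1\ge0$, and let $\mathcal T$ be the family of all $T\subseteq\{0,1\}^h$ with $|T|\le\gamma2^h$. Let $F$ be the unit $\ell_1$ ball of $\mathbb R^{\mathcal T\times W}$, and put
$$Sf=\sum_{T,w}f(T,w)\,w .$$
We permit two kinds of queries:

- any linear functional of the marginals $a_T=\sum_wf(T,w)$;
- for each $q\in\{0,1\}^h$, the $d$ coordinates, in a fixed basis, of $\mu_q(f)=\sum_{T\not\ni q}\sum_wf(T,w)\,w$.

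**Adaptive learners.** First ask for $\sum_Ta_T$. If it is negative, negate all later answers and the output. So we may assume it is nonnegative. The negative entries of $f$ then have total mass at most $\frac12$.

Put $\alpha(q)=\sum_{T\ni q}a_T$. The average of $\alpha$ over $\{0,1\}^h$ is $2^{-h}\sum_Ta_T|T|\le\gamma$. One query compares the sums of $\alpha$ over the two halves of a subcube. Keeping the half with the smaller sum $h$ times, we reach a point $q$ with $\alpha(q)\le\gamma$. Read $\mu_q(f)$ and output it. In total this takes $1+h+d=n$ queries.

Let $m_+$ and $m_-$ be the positive and negative masses of $f$ on the pairs $(T,w)$ with $q\in T$. Then
$$Sf-\mu_q(f)=m_+u-m_-u'\qquad\text{for some }u,u'\in\operatorname{conv}W .$$
Each of $\|u\|$, $\|u'\|$ and $\|u-u'\|$ is at most $2$. So this vector has norm at most
$$2\min\{m_+,m_-\}+2|m_+-m_-|=2\max\{m_+,m_-\}.$$
Since $m_-\le\frac12$ and $m_+-m_-=\alpha(q)\le\gamma$, the error is at most $1+2\gamma$.

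**Nonadaptive learners.** Given at most $\gamma2^h$ queries, let $T\in\mathcal T$ consist of the indices $q$ used by the queries of the second kind. The basis vectors $e_{(T,w)}$, $w\in W$, have equal marginals, and $\mu_q$ vanishes on them for every $q\in T$. So they lie in one feasible region, and the error is at least $\operatorname{rad}(W)>\rho(1+2\gamma)$.

Therefore $N_Y(n,\rho)>\gamma2^{n-d-1}$ for $n\ge d+1$. Decreasing the constant covers smaller $n$. ∎

### 5.4 Proof of Main Theorem 3

**Main Theorem 3 restatement.** *If $1<\rho<J(\ell_2^d)$ and $n\ge n_0(\rho)$, then $N:=N_{\ell_2^d}(n,\rho)$ satisfies $\log N=\Theta_\rho(\min\{n+d,\,n\log n\})$.*

*Proof.* All constants below depend only on $\rho$.

**Upper bound.** Let $\sigma=\rho^{1/3}$, and choose $k$ with $1-1/k\ge\sigma^{-2}$. By Lemma 18(b), Proposition 13 applies and gives $\log N=O(n+d)$. Inequality (1) gives $\log N=O(n\log n)$.

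**Lower bound.** Let $d_0\le d$ be the least dimension with $J(\ell_2^{d_0})>\rho$. Enlarging a Euclidean target space does not change the optimal errors, since outputs can be projected back. So Main Theorem 2, applied in dimension $d_0$, gives
$$\log N\ge n\log2-O(1). \tag{5}$$

Next, choose $k\ge2$ and $\gamma\in(0,1)$ such that
$$2\Bigl(1-\frac1k\Bigr)\frac{1-\gamma}{1+\gamma}>\rho^2(1+\gamma)^2 .$$
There are $K=\lfloor e^{\gamma^2d/4}\rfloor$ unit vectors in $\mathbb R^d$ whose pairwise inner products lie in $[-\gamma,\gamma]$. Indeed, for independent random sign vectors scaled by $d^{-1/2}$, Hoeffding's inequality bounds the failure probability by $\binom K2\cdot2e^{-\gamma^2d/2}<1$.

Put
$$M=\min\bigl\{\lfloor K/k\rfloor,\ \lfloor(c_0(n-k))^{n-k}\rfloor\bigr\}.$$
We claim that $N\ge M$, and may assume $M\ge2$. Multiply $Mk$ of the unit vectors by $\sqrt{2/(1+\gamma)}$ and call them $v_{jl}$. They satisfy (V1), and (V2) is trivial for $\nu=0$. Consider the problem (2) with $\nu=0$, permitting the functionals of $a$ and the coordinates $x_{jl}$.

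By Theorem 4 and Lemma 10, $n$ adaptive queries achieve error $1+\gamma$. Fewer than $M$ nonadaptive queries leave some block $j$ unread, so the points $(e_j,e_{jl})$, $l\in[k]$, lie in one feasible region. The squared radius of a finite Euclidean set is at least its variance. For this block, the variance is
$$\frac1{2k^2}\sum_{l,l'}\|v_{jl}-v_{jl'}\|_2^2\ge2\Bigl(1-\frac1k\Bigr)\frac{1-\gamma}{1+\gamma}>\rho^2(1+\gamma)^2 .$$
This proves the claim, and hence $\log N\ge c\min\{d,n\log n\}-O(1)$. Averaging this inequality with (5) gives the result for large $n$. ∎

## 6 Batched learners

Define $N^{(m)}_Y(n,\rho)$ as in Definition 6, with the adaptive learner restricted to $m$ batches.

**Theorem 14 (Price of $m$ batches).** *Let $1\le p<\infty$ and $1<\rho<J_p$. There are $c,C,n_0>0$ such that for all $n\ge n_0$ and $2\le m\le n$,*
$$m^{cn}\le N^{(m)}_{\ell_p}(n,\rho)\le m^{Cn}.$$

*Proof.* **Upper bound.** Lemma 9 with $\sigma=\rho$ gives the bound $n(1+4m/\eta)^n\le m^{Cn}$.

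**Lower bound.** Keep the parameters of Section 5.2.2, and let $n\ge2k$. Put
$$m'=\min\{m-1,\,n-k\},\qquad M=\lfloor(m'+1)^{c_0(n-k)}\rfloor .$$
On $\mathcal P_M$, the learner localizes in $m'$ batches by Theorem 4(2), and reads the chosen block in one more batch. By Lemma 10, its error is at most $1+\gamma$.

By (3) and (4), the price exceeds $\theta^2M$. Since $m'+1\ge\max\{2,m/2\}\ge\sqrt m$, this is at least $m^{cn}$ for large $n$. ∎

## 7 Open directions

We have kept $\rho$ fixed. The lower bounds remain valid as $\rho$ decreases to $1$, but the constants in the upper bounds diverge. The joint dependence on $n$ and $\rho$, near either end of the interval $(1,J(Y))$, remains open.

Our hard classes were built to contain many witnesses. It would be interesting to know whether familiar classes, such as balls of Lipschitz or bounded-variation functions, also admit large savings. The upper bounds apply to them, but the lower bounds say nothing about any particular one.

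## Appendix A: Localization Theorem

Three earlier ideas enter the proof. Lemma 15 is the usual bit test for a majority item (see Cormode and Muthukrishnan, 2005). Shrinking a candidate list by measuring a weighted sum of labels appears in the randomized algorithm of Indyk, Price and Woodruff (2011). Discarding candidates that exceed an error budget is standard in search with lies (Rivest et al., 1980).

Throughout, assume that $a$ has a $\gamma$-dominant coordinate $j$. On other inputs, the procedure stops and returns an arbitrary index if it would divide by zero, or if a list is empty or longer than its stated bound. The query bounds therefore hold on all inputs.

### A.1 Supporting lemmas

**Lemma 15 (Bit tests).** *Given a list $L\ni j$, one batch of $\lceil\log_2|L|\rceil+1$ queries finds $j$.*

*Proof.* Write $a(I)=\sum_{i\in I}a_i$. If $j\in I\subseteq L$, then
$$|a(I)|\ge|a_j|-\sum_{i\in I\setminus\{j\}}|a_i|>\sum_{i\in L\setminus I}|a_i|\ge|a(L\setminus I)|.$$
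Number the elements of $L$ in binary. Ask for $a(L)$ and, for each bit, the sum over the elements having that bit set. The inequality determines every bit of the number of $j$. ∎

Dominance gives $|\sum_ia_i|\ge\gamma\|a\|_1>0$. After one query for $\sum_ia_i$, we may divide all later answers by this value. We call this *normalization*, and afterwards we may assume
$$1\le\|a\|_1\le1/\gamma .$$
Put $C_1=(25/\gamma)^2$.

**Lemma 16 (List reduction).** *Suppose $a$ is normalized, $j\in L$ and $|L|\le m^{mb}$. Then $m$ batches of $b$ queries produce a list of size at most $C_1^{mb}$ that contains $j$.*

*Proof.* Give the elements $i\in L$ distinct labels
$$\phi(i)=(\phi_1(i),\dots,\phi_m(i)),\qquad \phi_t(i)\in\{1,\dots,m\}^b .$$
For $w\in(\mathbb R^b)^m$, write $w^{\le t}=(w_1,\dots,w_t,0,\dots,0)$. Set $B=2/\gamma$ and $L_0=L$.

**Step 1: The procedure.** In batch $t$, ask for
$$z_t=\sum_{i\in L_{t-1}}a_i\phi_t(i)\in\mathbb R^b .$$
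Let $K_t$ be the set of all vectors
$$m(\alpha_1,\dots,\alpha_t,0,\dots,0)+\sum_{s\le t}\beta_sz^{\le s}$$
with $\alpha_s\in\mathbb R^b$, $\beta_s\in\mathbb R$ and $\sum_{s\le t}(\|\alpha_s\|_\infty+|\beta_s|)\le1$. These sets are symmetric and convex, and $\{0\}=K_0\subseteq K_1\subseteq\cdots$. The set $K_t$ is known after batch $t$. Keep the list
$$L_t=\{i\in L_{t-1}:\phi(i)^{\le t}\in BK_t\}.$$

**Step 2: The dominant coordinate is kept.** Suppose $j\in L_{t-1}$. For $i\in L$, let $t_i$ be the largest $s\in[t]$ with $i\in L_{s-1}$. Candidate $i$ contributes to exactly the first $t_i$ of the first $t$ batches, so
$$z^{\le t}=\sum_{i\in L}a_i\,\phi(i)^{\le t_i}.$$
We have $\phi(i)^{\le t_i-1}\in BK_{t_i-1}$ and $\|\phi_{t_i}(i)\|_\infty\le m$. Hence $\phi(i)^{\le t_i}\in(B+1)K_t$.

Let $\mu=\sum_{i\ne j}|a_i|$. Since $t_j=t$ and $z^{\le t}\in K_t$, it follows that
$$a_j\,\phi(j)^{\le t}\in\bigl(1+(B+1)\mu\bigr)K_t .$$
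Dominance and normalization give $B(|a_j|-\mu)\ge2\|a\|_1\ge1+\mu$. That is, $1+(B+1)\mu\le B|a_j|$, and so $j\in L_t$.

**Step 3: Few candidates are kept.** It suffices to count the integer points $w\in BK_m$. Each can be written as
$$w_t=m\alpha_t+u_tz_t,\qquad u_t=\sum_{s\ge t}\beta_s,\qquad\sum_t\bigl(\|\alpha_t\|_\infty+|\beta_t|\bigr)\le B .$$
Define
$$g_t=\lfloor mu_t\rfloor,\qquad g_{m+1}=0,\qquad r_t=w_t-\lfloor g_tz_t/m\rfloor\in\mathbb Z^b,$$
with floors taken coordinatewise. Since $\|z_t\|_\infty\le m/\gamma$, we have
$$|g_t-g_{t+1}|\le m|\beta_t|+1,\qquad\|r_t\|_\infty\le m\|\alpha_t\|_\infty+1/\gamma+1 .$$

The answers $z_t$ are fixed, so the differences $g_t-g_{t+1}$ and the vectors $r_t$ determine $w$. Together they form an integer vector with at most $2mb$ entries and $\ell_1$ norm at most
$$(B+1)m+(B+1/\gamma+1)mb\le8mb/\gamma .$$

For $A>0$, the number of points of $\mathbb Z^s$ with $\ell_1$ norm at most $As$ is at most
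$$e^s\Bigl(\sum_{i\in\mathbb Z}e^{-|i|/A}\Bigr)^s\le\bigl(e(1+2A)\bigr)^s .$$
With $s=2mb$ and $A=4/\gamma$, this is at most $(9e/\gamma)^{2mb}\le C_1^{mb}$. ∎

### A.2 Proof of the Localization Theorem

All constants here depend only on $\gamma$.

**Proof of Item 1.** Let $T(D)$ be the number of queries needed, after normalization, to find $j$ in a list of size at most $D^D$. Put $D'=\lceil2D\ln C_1/\ln D\rceil$.

For $D$ above a constant, $\sqrt D\le D'\le D/2$, and therefore $(D')^{D'}\ge C_1^D$. Lemma 16 with $m=D$ and $b=1$ then gives
$$T(D)\le D+T(D').$$
For bounded $D$, Lemma 15 gives $T(D)=O(1)$. Induction yields $T(D)\le2D+O(1)$. Applying the recursion once more gives $1+T(D)\le D+AD/\ln D$ for some constant $A$ and all large $D$.

For large $n$, take $D=\lfloor n-An/\ln n\rfloor\ge n/2$. Then $n$ queries suffice, including normalization, and
$$D^D\ge2^{-n}n^D\ge2^{-n}e^{-An}n^{n-1}\ge\Bigl(\frac n{4e^A}\Bigr)^n .$$
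For the remaining $n$, decrease $c_0$ so that $(c_0n)^n<2$, which makes the claim trivial.

**Proof of Item 2.** For bounded $m$, the claim follows from Lemma 15 if $c_0$ is small enough. For large $m$, put
$$\kappa=\lceil\log_2C_1\rceil+3,\qquad m'=\lfloor m/\kappa\rfloor,\qquad b=\lfloor n/m\rfloor .$$
Normalize, apply Lemma 16 with $m'$ batches of size $b$, and finish with Lemma 15. This uses $m'+2\le m$ batches and at most $\kappa m'b\le n$ queries.

The procedure handles $(m')^{m'b}$ candidates. Since $m'\ge\sqrt{m+1}$ and $m'b\ge n/(4\kappa)$, this number is at least $(m+1)^{n/(8\kappa)}$. ∎

## Appendix B: Extremal systems in $\ell_p$

We use the two standard configurations that approach the Jung ratio of $\ell_p$.

*Proof of Lemma 11.* Index the $K=Mk$ vectors by $i\in[K]$.

**The case $p\ge2$.** Let $v_i=J_pe_i$, where $J_p=2^{1-1/p}$. Then $\|v_i\pm v_{i'}\|_p=2$ for $i\ne i'$, and $\|Vx\|_p\le2\|x\|_2$.

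Fix $k$ of the vectors and a center $y$. If $\|y\|_p\ge2J_p$, then all of them are at distance at least $J_p$ from $y$. Otherwise, one of their indices satisfies $|y_i|\le2J_pk^{-1/p}$. In both cases some vector is at distance at least $J_p(1-2k^{-1/p})$ from $y$.

**The case $1\le p<2$.** Identify $\ell_p^{2^K}$ isometrically with $L_p$ of the uniform measure on $\{\pm1\}^K$. Let $\varepsilon_i$ be the coordinate functions, and let $v_i=J_p\varepsilon_i$, where $J_p=2^{1/p}$. Again $\|v_i\pm v_{i'}\|_p=2$ for $i\ne i'$. Also $\|Vx\|_{L_p}\le\|Vx\|_{L_2}\le2\|x\|_2$.

Fix $k$ of the functions $\varepsilon_i$, and let $\bar\varepsilon$ be their average. Coordinate projections are contractions, so it suffices to consider centers $y$ in this $L_p$ space. Pointwise,
$$\frac1k\sum_i|\varepsilon_i-y|=\frac{1+\bar\varepsilon}2|1-y|+\frac{1-\bar\varepsilon}2|1+y|\ge1-|\bar\varepsilon| .$$
Taking expectations gives
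$$\max_i\|\varepsilon_i-y\|_{L_p}\ge1-\mathbb E|\bar\varepsilon|\ge1-k^{-1/2}.$$
So each block has radius at least $J_p(1-k^{-1/2})$.

For either range of $p$, the radius is at least $R$ once $k$ is large, independently of $M$. ∎

## Appendix C: Nets and small witnesses

Both lemmas are standard. Lemma 18(b) is a form of the core-set theorem for enclosing balls (Bădoiu and Clarkson, 2008), proved here by Maurey's sampling argument.

**Lemma 17 (Nets).** *Let $I$ be a nonempty subset of a ball of radius $2$ in a seminormed space of dimension at most $s$. For each $t>0$, there is $G\subseteq I$ with $|G|\le(1+4/t)^s$ such that every point of $I$ is at distance less than $t$ from $G$.*

*Proof.* Pass to the quotient by the kernel of the seminorm. If points of $I$ have pairwise distances at least $t$, then the open balls of radius $t/2$ around them are disjoint and lie in a ball of radius $2+t/2$. Comparing volumes bounds their number by $(1+4/t)^s$. Let $G$ be a maximal such set. ∎

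**Lemma 18 (Small witnesses).** *Let $\dim Y=d$, and let $A\subset Y$ be bounded with $\operatorname{rad}(A)>t>0$.*

*(a) Some subset of at most $d+1$ points has radius greater than $t$.*

*(b) If $Y$ is Euclidean and $k\ge2$, some subset of at most $k$ points has radius greater than $t\sqrt{1-1/k}$.*

*Proof.* (a) The closed balls of radius $t$ centered at the points of $A$ are compact and convex, and have no common point. By Helly's theorem, some $d+1$ or fewer of them have no common point. Their centers form the required subset.

(b) Take the finite set from (a), with radius $r>t$, and translate its Chebyshev center to the origin. The origin is a convex combination of those of its points that have norm $r$. Draw $y_1,\dots,y_k$ independently according to this combination, and let $\bar y$ be their mean. Then
$$\mathbb E\bigl[\operatorname{rad}\{y_1,\dots,y_k\}^2\bigr]\ge\mathbb E\Bigl[\frac1k\sum_i\|y_i-\bar y\|_2^2\Bigr]=r^2\Bigl(1-\frac1k\Bigr).$$
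Some outcome therefore has the required radius. ∎
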